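\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,tikz}

\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\result}[2]{\par\medskip\noindent{\bf Result #1}: #2\par\medskip}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\rt}{^{\rightarrow}}
\newcommand{\lf}{^{\leftarrow}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\large\bf Replacing a Teammate by Environmental Changes: \\
A Linear Lower Bound for Deterministic \\ Finite-State Search Around One Island}

\vspace*{0.2in}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}:
Simple robots can co-ordinate by sensing one another or by changing their
environment. We ask how many changes are needed to make up for the loss of the
first ability. The task is to find a target in an unknown grid environment with
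at most $N$ squares and at most one island, i.e., one obstacle detached from
the outer wall. Two deterministic finite-state robots that sense each other can
do this with no changes. We prove that every fixed team of such robots that
cannot sense each other needs $\Omega(N)$ changes in the worst case, whatever
its size, its sensing radius, and the number of square-types it can write. This
order is optimal. The proof constructs a loop and a dead end that no member of
the team can tell apart, even by elapsed time, until one of them is marked. We
also determine how much memory removes the cost. For any fixed positive number
of islands and any budget from one change up to $N^{1-\epsilon}$ changes
($\epsilon>0$ fixed), $\Theta(\log\log N)$ bits are necessary and sufficient
for a lone robot with sensing radius two.
\end{quote}

\section{Introduction}

Robots that do not exchange messages can still influence each other in two
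ways. They can sense each other's presence, and they can sense changes made to
the environment. Wareham \cite{War22} calls these {\em agent-based} and
{\em environment-based stigmergy}. He measures the second by the number
$\#_{ec}$ of square-type changes that a team makes, and studies this parameter
together with the number $h$ of controller types and the number $|Q|$ of states
per controller. His reductions suggest that suitably arranged agents can make
environmental changes unnecessary.

That paper and its companions \cite{WdH+23,WV22} concern the difficulty of
verifying and designing teams. Here we treat $\#_{ec}$ as a cost of the task
itself, and consider the substitution in the opposite direction:

\begin{enumerate}
\item If the members of a team cannot sense each other, how many environmental
      changes must they make instead?
\item How much internal memory is needed to avoid making them?
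\end{enumerate}

\noindent
We answer both questions for the task of finding a target square, performed by
deterministic robots with bounded sensing radius. If every obstacle is attached
to the outer wall, one robot can do this by wall-following. We show that a
single detached obstacle, or {\em island}, already separates the two kinds of
stigmergy. Two robots that sense each other still need no changes. Any fixed
team whose members do not sense each other needs, in the worst case, a number
of changes linear in the size $N$ of the environment. For a lone robot with
sensing radius two and a fixed positive number of islands, $N^{1-o(1)}$ changes
remain necessary with $o(\log N)$ states, whereas one change suffices with
$O(\log^2 N)$ states.

The closest earlier work is on automata in labyrinths \cite{Hem89}. No finite
automaton searches all finite grid mazes \cite{Bud78} (see also \cite{ABR79}),
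and traps with at most three components exist \cite{Mul79}. One movable pebble
is not enough \cite{Hof81}, but two pebbles, two co-operating automata, or
$O(\log N)$ bits of memory are \cite{BK78}. Such results, like the tight bounds
for general graphs in \cite{DHK19}, count the markers in use at one time, and
not how often the environment is written to. The latter was counted by Afek,
Kecher, and Sulamy \cite{AKS15} on the obstacle-free grid. There, finite-state
agents need $\Theta(D)$ pheromone marks to search out to distance $D$, which is
the square root of the area searched. To our knowledge, the linear bound for
one island and the accompanying memory threshold are new.\footnote{
The idea that suitable corridors turn any finite automaton into a
wall-follower is not ours. It appears in work of Kilibarda \cite{Kil17} and,
for tree-walking automata, of Boja\'nczyk and Colcombet \cite{BC06}. We prove
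the quantitative version that we need. We claim no priority for the special
case $\#_{ec}=0$ of our lower bound. Other borrowed ideas are credited where
they are used in the appendix.}

\section{Methods}

We use the model of \cite{War22}, specialized to search. Its components are as
follows.

\begin{itemize}
\item {\bf Environments}: An environment is a finite rectangle of squares, each
a freespace or an obstacle. Everything outside the rectangle counts as
obstacle. The freespaces are connected through shared sides. Initially all
obstacles have one square-type and all freespaces have another, except for one
freespace of a third type, the {\bf target}. Call two obstacle squares touching
if they share a side or a corner. An {\bf island} is a finite connected
component of obstacle squares under this relation. We write $\cE(N,b)$ for the
class of environments with at most $N$ squares and at most $b$ islands.

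\item {\bf Robots}: A finite-state robot (FSR) has a state-set $Q$, an initial
state, a compass, and a sensing radius $r\geq 1$. In each timestep it senses
the types of all squares within Manhattan distance $r$. As a deterministic
function of these and its state, it may change the type of one square within
distance one, moves one square or stays, and changes state.\footnote{
Any such function can be written with the propositional trigger-formulas of
\cite{War22}.}
Any finite set of square-types may be used, but a change never turns an
obstacle into a freespace or vice versa. An illegal action, such as moving onto
an obstacle, ends the run unsuccessfully.

\item {\bf Robot teams}: A team $T$ consists of $|T|$ FSRs that act
synchronously and are based on $h$ controllers with at most $|Q|$ states each.
The robots start in a fixed order on consecutive freespaces of one row. In a
{\bf mutually visible} team, robots sense which squares in range hold a robot,
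and a collision ends the run unsuccessfully. In a {\bf mutually invisible}
team, sensors report only the underlying square-types, so there is no
agent-based stigmergy. We let such robots share squares, and resolve
simultaneous changes to one square by a fixed priority. These concessions only
strengthen our lower bound. A lone robot is a mutually invisible team.

\item {\bf Tasks}: A team {\bf searches} a class of environments {\bf with at
most $\#_{ec}$ changes} if, in every environment of the class and from every
starting position, some robot reaches the target and at most $\#_{ec}$
square-type changes have been made by then. There is no time limit, and the team
need not halt.
\end{itemize}

\noindent
The team may be chosen with knowledge of $N$ and $b$, but not of the particular
environment.

\section{Results}

We first compare the two kinds of stigmergy for fixed teams, and then let
memory grow with the environment. None of the results depends on a
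complexity-theoretic conjecture. Proofs are in the appendix.

Our baseline is an adaptation of the familiar use of a second robot as a pebble
\cite{BK78}.

\result{A}{There is a mutually visible team of two identical FSRs with $r=3$
that searches all environments having at most one island with no changes.}

\noindent
Our main result gives the cost of doing without mutual visibility.

\result{B}{There is an absolute constant $c$ with the following property. Let
$T$ be a mutually invisible team, let $K=2^{crh|Q|}$, and let $N\geq K|T|$. If
$T$ searches $\cE(N,1)$ with at most $\#_{ec}$ changes, then
$\#_{ec}\geq N/K$.}

\noindent
The number $K$ depends neither on the number of robots nor on the number of
square-types they can write.

If many islands were allowed, one could try to prove such a bound by filling
the environment with traps, each of which forces a change. With one island
there is room for only one trap. We therefore build a {\em loop}, which hides
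the target, and an island-free {\em decoy}. Until one of them is marked, they
have exactly the same effect on every robot that enters. A team that faces many
decoys and one loop can then be forced to mark them all. The two gadgets must
agree in the time a visit takes as well as in the state in which it ends,
because synchronous robots can compare travel times by racing to a mark.

The linear order in Result B is optimal, and the constant must depend on the
robots.

\result{C}{For every integer $k\geq 1$ there is a lone FSR with $r=4k+1$ that,
for all $N$ and $b$, searches $\cE(N,b)$ with at most $\max(1,N/(k+1))$
changes.}

\noindent
The exponential dependence of $K$ on $|Q|$ might look like a weakness of the
proof. However, it cannot be improved to $2^{o(\sqrt{|Q|})}$, even for $r=2$
and $h=1$.

\result{D}{For all $b\geq 1$ and $N\geq 2$ there is a lone FSR with $r=2$ and
$2^{O(b)}\log^2 N$ states that searches $\cE(N,b)$ with one change.}

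\noindent
Results B and D together locate the amount of memory at which changes cease to
be needed in quantity.

\result{E}{Fix $b\geq 1$ and $0<\epsilon<1$. For any budget
$1\leq\#_{ec}\leq N^{1-\epsilon}$, the least number of states of a lone FSR
with $r=2$ that searches $\cE(N,b)$ within that budget is $\Omega(\log N)$ and
$O(\log^2 N)$. The memory required is therefore $\Theta(\log\log N)$ bits.}

\section{Discussion}

For search around one island, environmental changes are an expensive substitute
for a visible teammate. The teammate brings the number of changes to zero
(Result A). No fixed number of invisible teammates, however heterogeneous,
brings it below linear (Result B), which a lone robot already achieves
(Result C). Intermediate budgets are also of little use to a lone robot. Raising
the budget from one change to $N^{0.99}$ changes reduces the bits of memory
needed by a factor of at most $2+o(1)$ (Result E).

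These are worst-case statements about deterministic robots. A robot that can
toss coins finds the target with probability one by a random walk and makes no
changes. The hard environments are tailored to the team and are very large
relative to its controllers. Result D shows that in general they have to be.

Three questions remain. The first is to close the gap between $\log N$ and
$\log^2 N$ states in Result E. The second is whether the exponential dependence
on $b$ in Result D can be made polynomial. The third concerns teams that can
sense each other but rarely do so. Our loop and decoy agree for each robot
separately, but two robots might meet in one without meeting in the other. We
do not know whether one island forces the total number of changes and meetings
to be linear.

\begin{thebibliography}{99}

\bibitem{AKS15} Y. Afek, R. Kecher, and M. Sulamy. Optimal and resilient
pheromone utilization in ant foraging. arXiv:1507.00772, 2015.

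\bibitem{ABR79} H. Antelmann, L. Budach, and H.-A. Rollik. On universal traps.
{\em Elektronische Informationsverarbeitung und Kybernetik}, 15:123--131, 1979.

\bibitem{BK78} M. Blum and D. Kozen. On the power of the compass. In
{\em Proc.\ 19th FOCS}, 132--142, 1978.

\bibitem{BC06} M. Boja\'nczyk and T. Colcombet. Tree-walking automata cannot be
determinized. {\em Theoretical Computer Science}, 350:164--173, 2006.

\bibitem{Bud78} L. Budach. Automata and labyrinths. {\em Mathematische
Nachrichten}, 86:195--282, 1978.

\bibitem{CF+08} R. Cohen, P. Fraigniaud, D. Ilcinkas, A. Korman, and D. Peleg.
Label-guided graph exploration by a finite automaton. {\em ACM Transactions on
Algorithms}, 4(4), 2008.

\bibitem{DHK19} Y. Disser, J. Hackfeld, and M. Klimm. Tight bounds for
undirected graph exploration with pebbles and multiple agents. {\em Journal of
the ACM}, 66(6), 2019.

\bibitem{FP13} P. Fraigniaud and A. Pelc. Delays induce an exponential memory
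gap for rendezvous in trees. {\em ACM Transactions on Algorithms}, 9(2), 2013.

\bibitem{HW08} G. H. Hardy and E. M. Wright. {\em An Introduction to the Theory
of Numbers}, 6th edition. Oxford University Press, 2008.

\bibitem{Hem89} A. Hemmerling. {\em Labyrinth Problems: Labyrinth-Searching
Abilities of Automata}. Teubner, 1989.

\bibitem{Hof81} F. Hoffmann. One pebble does not suffice to search plane
labyrinths. In {\em Proc.\ FCT}, LNCS 117, 433--444, 1981.

\bibitem{Kil17} G. Kilibarda. On reduction of automata in labyrinths.
{\em Publications de l'Institut Math\'ematique}, 101(115):47--63, 2017.

\bibitem{KS73} D. J. Kleitman and J. Spencer. Families of $k$-independent sets.
{\em Discrete Mathematics}, 6:255--262, 1973.

\bibitem{Mul79} H. M\"uller. Automata catching labyrinths with at most three
components. {\em Elektronische Informationsverarbeitung und Kybernetik},
15:3--9, 1979.

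\bibitem{War22} T. Wareham. Creating teams of simple agents for specified
tasks: A computational complexity perspective. arXiv:2205.02061, 2022.

\bibitem{WdH+23} T. Wareham, R. de Haan, A. Vardy, and I. van Rooij. Swarm
control for distributed construction: A computational complexity perspective.
{\em ACM Transactions on Human-Robot Interaction}, 12(1), Article 6, 2023.

\bibitem{WV22} T. Wareham and A. Vardy. Environmental sensing options for robot
teams: A computational complexity perspective. arXiv:2205.05034, 2022.

\end{thebibliography}

\newpage
\appendix

\section{Proofs of Results}

Beyond elementary facts about plane graphs, we use only Chebyshev's estimates
\cite[Chapter 22]{HW08}: both $\mathrm{lcm}(1,\ldots,n)$ and the product of the
primes up to $n$ are $2^{\Theta(n)}$.

Two of our algorithms run on a thinned version of the environment. The
{\bf skeleton} $G$ has the freespaces as vertices. Vertically adjacent
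freespaces are always joined. Horizontally adjacent freespaces are joined
unless the two squares immediately south of them are both free. The edges at a
square are thus determined by the squares within distance two.

\begin{lemma}\label{LemSkel}
The skeleton of an environment with at most $b$ islands is connected and has at
most $b$ bounded faces.
\end{lemma}

\begin{proof}
Let $G^+$ join all adjacent freespaces. We get $G$ by deleting the top edge of
each free $2\times 2$ block. The ends of a deleted edge remain connected
through the row below, by induction on the row. So $G$ is connected, and by
Euler's formula each deletion reduces the number of bounded faces by one.

A bounded face of $G^+$ that is not the cell of a free $2\times2$ block
contains the centre of an obstacle square. No edge of $G^+$ passes between
touching obstacle squares, so this face contains a whole island. Hence there
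are at most $b$ such faces.
\end{proof}

Suppose each vertex of $G$ is given a cyclic order of its edges. The associated
{\bf turning rule} is to leave each vertex by the edge that follows the edge of
arrival. This rule permutes the directed edges, so a robot that follows it
always returns to its starting vertex. When all orders are clockwise we call it
the {\bf wall rule}; its cycles are the face boundaries of $G$.

\subsection{Two visible robots}

As in \cite{BK78}, one robot serves as a marker for the other. Our robots can
neither exchange states nor pass each other, so they signal by pausing and swap
roles when necessary.

\result{A}{There is a mutually visible team of two identical FSRs with $r=3$
that searches all environments having at most one island with no changes.}

\begin{proof}
Say that the pair is {\em gathered} at a base $u$ if one robot is on $u$ and
the other, the outer robot, is on an adjacent square. Both can then determine
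the edges of $G$ at $u$. Initially the base is the western robot's square. A
gathered pair can bring its outer robot to any prescribed neighbour $v$ of $u$.
If $v$ is not already occupied, the robot on $u$ steps to $v$, the other then
steps to $u$, and they swap roles.

To {\em probe} an edge $uv$, the pair brings its outer robot to $v$. This robot
follows the wall rule as if it had come from $u$, moving at every timestep,
until its next step would be onto $u$. It then pauses for one timestep. The
robot on $u$ waits until it sees the same adjacent square occupied at two
consecutive times. At that moment both know that the probe is over, and they
are gathered again.

The pair probes all edges at $u$ in compass order. It then advances the base
one step along a fixed face boundary, by bringing the outer robot to the next
vertex and declaring that vertex the base. This is repeated forever. Both
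robots keep the same bounded record of the stage reached and of the direction
in which the base is to move, so one finite controller suffices.

By Lemma \ref{LemSkel}, $G$ is a tree or has exactly one cycle, and in the
latter case the cycle lies on both faces. So the base eventually reaches a
vertex that lies on every face. The probes from that vertex cover all face
boundaries, and hence all freespaces.
\end{proof}

\subsection{The lower bound}

The proof has three stages. We first find a corridor between copies of which a
robot can neither turn back nor make a change (Lemmas \ref{LemBij} and
\ref{LemFork}); this is our version of the wall-follower reductions in
\cite{BC06,Kil17}. We then assemble copies of it into the loop and the decoy
(Lemmas \ref{LemGeom} and \ref{LemEquiv}). Finally we hide one loop among many
decoys. Throughout, $T$ is a fixed mutually invisible team.

\paragraph{From robots to a walker.}
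A {\em grid graph} is a finite connected subgraph, not necessarily induced, of
the unit grid on $\mathbb{Z}^2$. We draw it as an environment by replacing each
vertex with a $(2r+3)\times(2r+3)$ tile. The freespaces of the tile are its
centre and an arm of $r+1$ squares in the direction of each incident edge. All
other squares are obstacles.

A robot in the tile of $v$ can sense and change squares only in that tile and
in tiles joined to $v$ by an edge. It cannot sense as far as the centre of
another tile. Thus, away from changed squares and the target, its view depends
only on its position in the tile and the directions of the edges at $v$.

All members of $T$ are therefore described by one deterministic automaton on
grid graphs, the {\bf walker}. Its state consists of a controller, a state of
that controller, and a position in a tile, so it has at most
\[ n=(4r+5)\,h\,|Q| \]
states. In each timestep it reads the edge directions at its vertex, changes
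state, and stays or moves along an edge. If the robot would change a square or
act illegally, the walker {\bf stops}.

\paragraph{The link.}
A {\em connector} is a grid tree with at least three vertices whose lowest and
highest rows each contain exactly one vertex, with these two in the same
column. They are its {\em foot} and {\em head}; the other vertices form its
interior. When a connector is used in a larger graph, further edges are
attached only at its foot and head. A {\em crossing} is a stretch of a run that
goes from one of these ends to the other through the interior.

For a connector $C$, place the walker in an arbitrary state on the neighbour of
the foot. Let $S\up(C)$ be the set of states in which it can first reach the
head without having visited the foot. Define $S\dn(C)$ symmetrically. Every
upward crossing ends in a state of $S\up(C)$, and every downward crossing in a
state of $S\dn(C)$. The {\em rank} of $C$ is $|S\up(C)|+|S\dn(C)|$.

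Let $\rho(s)$ be the least rank of a connector with at most $s$ vertices. This
function is nonincreasing and takes values in $\{0,\ldots,2n\}$. Hence
$\rho(s)=\rho(100s)$ for some $s=3\cdot100^i$ with $0\leq i\leq 2n$. Fix this
$s$ and a connector of rank $\rho(s)$ with at most $s$ vertices. We call its
copies {\bf links}, and write $S\up$ and $S\dn$ for its two sets. Then
\begin{equation}\label{EqRank}
\text{every connector with at most $100s$ vertices has rank at least }
|S\up|+|S\dn|.
\end{equation}
Let $H\leq s$ be the number of rows of a link, and put $\ell=2s$. Every vertex
of a link is at horizontal distance less than $\ell/2$ from its foot.

\paragraph{Forks, arches, and passages.}
We use translates of two pieces.

\begin{itemize}
\item A {\bf fork} has an edge from its foot $(0,0)$ to $(0,1)$, a horizontal
path from $(-\ell,1)$ to $(\ell,1)$, and a link standing on each end of this
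path. These {\em left} and {\em right links} have heads $(\mp\ell,H)$. The foot
of a fork is always the head of a third link, its {\em lower link}.
\item An {\bf arch} is a path from $(0,0)$ north to $(0,2H)$ and then east to
$(\ell,2H)$. Each of its ends is the head of a link.
\end{itemize}

\noindent
These give four {\em passages}, each joining two {\em end links}. Passage $A$
is an arch. Passages $L$, $R$, and $U$ are forks whose end links are,
respectively, lower and left, lower and right, and left and right. In each of
these three, the far end of the remaining link is a dead end.

Each direction of travel through a passage defines a partial map. Suppose the
walker has just crossed one end link towards the passage and is in state $q$.
Here $q$ ranges over $S\up$ or $S\dn$, according to the direction of that
crossing. If the next end link that it crosses is the other one, then $q$ is
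mapped to its state on completing that crossing. Otherwise the map is undefined
at $q$. The map does not depend on what lies beyond the end links. We obtain
\[
\begin{array}{ll}
L\up,R\up:S\up\to S\up,\qquad & L\dn,R\dn:S\dn\to S\dn,\\[2pt]
A\rt,A\lf:S\up\to S\dn, & U\rt,U\lf:S\dn\to S\up,
\end{array}
\]
where the arrows give the direction of travel.

\begin{lemma}\label{LemBij}
All eight maps are everywhere defined and bijective.
\end{lemma}

\begin{proof}
Take a passage with its end links, and let $f$ and $g$ be its two maps. It has
at most $8s$ vertices and fits in a square of side $6s$, and the far ends of
its end links are accessible from outside. Attach a path to each far end.
Lead one path round to a point below everything, and the other to a point above
everything in the same column. This gives a connector $C$ with at most $100s$
vertices.

Say that $f$ is the map in the direction from the foot to the head of $C$. In
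an upward crossing of $C$, consider the first moment at which the second end
link has been crossed. The last preceding crossing of the first end link was
towards the passage, so the state at this moment lies in the image of $f$. This
state determines the state in which the walker reaches the head. Hence
$|S\up(C)|\leq|\mathrm{im}\,f|$, and likewise
$|S\dn(C)|\leq|\mathrm{im}\,g|$. By (\ref{EqRank}),
\[ |\mathrm{im}\,f|+|\mathrm{im}\,g|\geq|S\up|+|S\dn|. \]
For $L$ and $R$, this makes each map a surjection of a finite set onto itself,
and hence a bijection. For $A$ and $U$, each image has at most
$\min(|S\up|,|S\dn|)$ elements. So $|S\up|=|S\dn|$, and again both maps are
bijections.
\end{proof}

To keep track of time, define a {\em signal} to be the direction, final state,
and completion time of a crossing of a link. Times range over $\mathbb{Z}$. The
duration of a trip through a passage depends only on the state in which it
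begins. The eight maps therefore extend to bijections on signals that commute
with shifts of time, and so do their inverses. We write maps on the right and
compose them from left to right.

\begin{lemma}\label{LemFork}
Suppose both heads of a fork are dead ends and the walker crosses its lower
link upwards with signal $x_0$. Then its next five crossings, with signals
$x_1,\ldots,x_5$, follow one of two patterns:
\begin{enumerate}
\item[\rm(a)] left link up, left link down, right link up, right link down,
lower link down, where
\[ x_1=x_0L\up,\qquad x_3=x_0R\up=x_2U\rt,\qquad x_5=x_2L\dn=x_4R\dn; \]
\item[\rm(b)] the same with left and right exchanged, where
\[ x_1=x_0R\up,\qquad x_3=x_0L\up=x_2U\lf,\qquad x_5=x_2R\dn=x_4L\dn. \]
\end{enumerate}
\end{lemma}

\begin{proof}
After the walker crosses one of the three links towards the fork, its next
crossing does not depend on what lies beyond these links. By Lemma
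\ref{LemBij}, there is a next crossing and it is of a different link.

Suppose $x_1$ is a crossing of the left link. Since $R\up$ is defined at $x_0$,
the walker returns from the left dead end and does not then cross the lower
link. So it crosses the right link. Since $L\dn$ is defined at $x_2$, it
returns from the right dead end and does not then cross the left link. So it
crosses the lower link. The identities in (a) now follow from the definitions
of the maps. Case (b) is symmetric.
\end{proof}

\paragraph{The loop and the decoy.}
We define three {\em blocks}, each with a foot and a top. Blocks $L$ and $R$
are forks whose top is the head of the left and right link, respectively; the
other head is a dead end. Block $Z$ consists of an arch that starts at the
block's foot, together with a fork and its lower link. The fork is placed so
that the arch ends at the head of its left link. The head of its right link is
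the top of $Z$, and the foot of its lower link is a dead end. Thus $Z$ is
passage $A$ followed by passage $U$, and we put
\[ Z\up=A\rt U\rt,\qquad Z\dn=U\lf A\lf. \]
A word over $\{L,R,Z\}$ denotes a {\em stack} of blocks, listed from the
bottom, in which the foot of each block is the top of the previous one. A stack
stands on the head of a link. By Lemma \ref{LemBij}, a walker that enters a
stack by crossing the link at either end passes through it block by block
without stopping, and its signal is transformed by the composition of the
blocks' maps.

Let $m=2\,\mathrm{lcm}(1,\ldots,n)$. Both gadgets begin with an {\em entry
link} carrying a {\em base fork}. The following stacks stand on the heads of
this fork (Figure \ref{FigGadgets}):
\[
\begin{array}{l|ll}
 & \text{left head} & \text{right head}\\ \hline
\text{\bf decoy}\rule{0pt}{14pt} & L^m & Z^mR^m\\
\text{\bf loop} & L^{m-1}R^{m+1}Z^{m-1}\quad & Z^mR^{m-1}L^{m+1}
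\end{array}
\]
In the decoy, both tops are dead ends. In the loop, an arch leads from the top
of the left stack to the top of the right stack. The {\bf hidden vertex} of the
loop is the dead end of block number $m/2$ of the left stack, which is an $L$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.24,font=\footnotesize]
\draw[thick] (0,-2)--(0,0)--(-5,5);
\draw[thick] (0,0)--(1,1)--(13,9)--(17,13);
\node at (-4.2,1.8) {$L^m$};
\node at (8.5,3.8) {$Z^m$};
\node at (17,10) {$R^m$};
\begin{scope}[shift={(30,0)}]
\draw[thick] (0,-2)--(0,0)--(-4,4)--(1,9)--(10,15)--(10,17)--(11,17)
  --(16,12)--(13,9)--(1,1)--(0,0);
\draw[thick] (-2,2)--(-0.6,3.4);
\fill (-0.6,3.4) circle (0.4);
\node at (-5,1.2) {$L^{m-1}$};
\node at (-4,7.6) {$R^{m+1}$};
\node at (3.2,13.4) {$Z^{m-1}$};
\node at (7.6,17) {arch};
\node at (16.6,15.2) {$L^{m+1}$};
\node at (17.6,9.8) {$R^{m-1}$};
\node at (8.5,3.8) {$Z^m$};
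\end{scope}
\end{tikzpicture}
\caption{Schematic of the decoy (left) and the loop (right). The dot is the
hidden vertex. All other side branches are omitted.}
\label{FigGadgets}
\end{figure}

\begin{lemma}\label{LemGeom}
The decoy is a grid tree and the loop is a grid graph with exactly one cycle.
Both fit in a square of side $2^{O(n)}$, and the foot of the entry link is the
only vertex in their lowest row.
\end{lemma}

\begin{proof}
Put the foot of the base fork at the origin. Measure horizontal distance in
units of $\ell$ and vertical distance in units of $H$, and let layer $j$
consist of the heights in $(j-1,j]$. The displacements from foot to top of $L$,
$R$, and $Z$ are $(-1,1)$, $(1,1)$, and $(3,2)$, and that of an arch is
$(1,2)$. Apart from its foot, each block lies strictly above its foot and no
higher than its top, so a stack does not meet itself. If a block has its foot
at abscissa $a$, it lies at horizontal distance less than $1/2$ from its
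{\em range}, which is $[a-1,a+1]$ for $L$ and $R$ and $[a,a+3]$ for $Z$.

In the decoy, the ranges of the left stack are at most $0$ and those of the
right stack are at least $1$. So the stacks are disjoint.

In the loop, the runs of equal blocks begin and end at
\[
\begin{array}{lllll}
\text{left:} & (-1,1), & (-m,m), & (1,2m+1), & (3m-2,4m-1);\\
\text{right:} & (1,1), & (3m+1,2m+1), & (4m,3m), & (3m-1,4m+1).
\end{array}
\]
The two tops differ by $(1,2)$, so the arch fits exactly. In layers
$2,\ldots,2m$, the left ranges are at most $0$ and the right ranges at least
$1$. In layer $2m+1$, they are at most $1$ and at least $3m-2\geq4$. In higher
layers, the left ranges and the vertical part of the arch are at most $3m-2$,
while the right ranges are at least $3m-1$. The horizontal part of the arch is
in the top row, where the right stack has only its two heads, at $3m-1$ and
$3m+1$. So there are no unintended intersections.

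Both gadgets have width and height $O(ms)$, which is $2^{O(n)}$.
\end{proof}

\begin{lemma}\label{LemEquiv}
Let the walker step from the foot of the entry link into that link, in the same
state in the decoy and in the loop. Follow it until it next visits that foot,
if it ever does. Then one of the following holds:
\begin{enumerate}
\item[\rm(i)] it does not reach the head of the entry link, and its runs in the
two gadgets are identical; or
\item[\rm(ii)] in both gadgets it returns to the foot without stopping, after
the same number of timesteps and in the same state.
\end{enumerate}
In neither case does it visit the hidden vertex.
\end{lemma}

\begin{proof}
If the walker does not cross the entry link, then (i) holds. Otherwise let
$x_0$ be the signal of this crossing, and let $x_1,\ldots,x_5$ be as in Lemma
\ref{LemFork}.

The $(m/2)$th power of any permutation of at most $n$ states is the identity.
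In particular, $(L\up)^m$ and $(L\dn)^m$ leave states unchanged and only add a
delay. Write $\alpha(x)$ for the delay added to an upward or downward signal
$x$ by the appropriate one of these maps. It depends only on the direction and
state of $x$. Define $\beta$ in the same way for $R$, and $\gamma$ for $Z$.

Suppose pattern (a) applies. In the decoy, the stacks only delay the walker on
its way to and from the two dead ends. It therefore leaves with signal $x_5$
delayed by
\begin{equation}\label{EqA}
\alpha(x_1)+\alpha(x_2)+\beta(x_3)+\gamma(x_3)+\beta(x_4)+\gamma(x_4).
\end{equation}
In the loop, the base fork sends it into the left stack with signal $x_1$. The
table below follows it from there. Each line uses the identities of Lemma
\ref{LemFork}(a), and earlier delays are carried along because all maps commute
with shifts of time.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{llll}
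\text{part of the loop} & \text{map} & \text{signal} & \text{delay}\\ \hline
\text{up }L^{m-1} & (L\up)^m(L\up)^{-1} & x_1\mapsto x_0 & \alpha(x_1)\\
\text{up }R^{m+1} & R\up(R\up)^m & x_0\mapsto x_3 & \beta(x_3)\\
\text{up }Z^{m-1}\text{, arch} & (Z\up)^m(U\rt)^{-1} & x_3\mapsto x_2 & \gamma(x_3)\\
\text{down }L^{m+1} & (L\dn)^mL\dn & x_2\mapsto x_5 & \alpha(x_2)\\
\text{down }R^{m-1} & (R\dn)^{-1}(R\dn)^m & x_5\mapsto x_4 & \beta(x_4)\\
\text{down }Z^m & (Z\dn)^m & x_4\mapsto x_4 & \gamma(x_4)
\end{array}
\]
The walker has now crossed the right link of the base fork downwards in the
state of $x_4$. So it next crosses the entry link, with signal $x_5$ delayed by
the sum of the last column. This sum is (\ref{EqA}).

Suppose pattern (b) applies. The delay in the decoy is then
\begin{equation}\label{EqB}
\beta(x_1)+\gamma(x_1)+\beta(x_2)+\gamma(x_2)+\alpha(x_3)+\alpha(x_4).
\end{equation}
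In the loop, the walker goes round the other way:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{llll}
\text{part of the loop} & \text{map} & \text{signal} & \text{delay}\\ \hline
\text{up }Z^m & (Z\up)^m & x_1\mapsto x_1 & \gamma(x_1)\\
\text{up }R^{m-1} & (R\up)^m(R\up)^{-1} & x_1\mapsto x_0 & \beta(x_1)\\
\text{up }L^{m+1} & L\up(L\up)^m & x_0\mapsto x_3 & \alpha(x_3)\\
\text{arch, down }Z^{m-1} & (U\lf)^{-1}(Z\dn)^m & x_3\mapsto x_2 & \gamma(x_2)\\
\text{down }R^{m+1} & (R\dn)^mR\dn & x_2\mapsto x_5 & \beta(x_2)\\
\text{down }L^{m-1} & (L\dn)^{-1}(L\dn)^m & x_5\mapsto x_4 & \alpha(x_4)
\end{array}
\]
It leaves with signal $x_5$ delayed by (\ref{EqB}). This proves (ii).

The block containing the hidden vertex is traversed exactly once. Under pattern
(a), the walker reaches its fork from below in the state of
$x_1(L\up)^{m/2-1}=x_0(L\up)^{m/2}$. This is the state of $x_0$, so its next
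crossing is of the left link. Under pattern (b), it first descends through the
$m/2-1$ copies of $L$ above this block. It then reaches the fork from the left
link in the state of $x_5(L\dn)^{m/2-1}=x_4(L\dn)^{m/2}$. This is the state of
$x_4$, so its next crossing is of the lower link. In neither case does it cross
the right link, whose head is the hidden vertex.
\end{proof}

\result{B}{There is an absolute constant $c$ with the following property. Let
$T$ be a mutually invisible team, let $K=2^{crh|Q|}$, and let $N\geq K|T|$. If
$T$ searches $\cE(N,1)$ with at most $\#_{ec}$ changes, then
$\#_{ec}\geq N/K$.}

\begin{proof}
Reserve $k$ disjoint rectangular {\em zones} side by side, each large enough
for either gadget. Run a horizontal path beneath them, and join it by one edge
to the foot of an entry link in each zone. Let $E_0$ be the drawing of the
graph in which every zone holds a decoy. It has no target and serves only for
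comparison. For $1\leq j\leq k$, let $E_j$ be the same except that zone $j$
holds the loop, with the target at the centre of the tile of its hidden vertex.

The obstacle squares in each face of such a drawing are connected, so $E_j$ has
exactly one island. By Lemma \ref{LemGeom}, all these drawings fit in a
rectangle of at most $kK_0$ squares, where $K_0=2^{O(rh|Q|)}$. Choose $c$ so
that $K\geq2K_0$, and put $k=\lfloor N/K_0\rfloor$. Then $E_j\in\cE(N,1)$ for
$j\geq1$, and $k\geq N/K\geq|T|$. Start the team on the same squares of the
horizontal corridor in each of $E_0,\ldots,E_k$.

Let $t_j\leq\infty$ be the first timestep at which a square of zone $j$ is
changed in the run on $E_0$. We claim that, up to and including timestep $t_j$,
the runs on $E_0$ and $E_j$ make the same changes, end illegally at the same
time if at all, and do not reach the target.

Say that a robot is {\em inside} if it is in a tile of gadget $j$ other than
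the foot of the entry link. A robot that is inside senses only squares of zone
$j$, and it does not sense other robots. So as long as the zone is unchanged,
it behaves as the walker does, and Lemma \ref{LemEquiv} applies to it. A robot
that is not inside senses only squares on which $E_0$ and $E_j$ initially
agree. By induction on time, each robot therefore has the same position and
state in both runs, except during visits of type (ii) to gadget $j$. During
such a visit it makes no change and takes no illegal action, and it emerges at
the same time and in the same state in both runs. No robot enters the tile of
the hidden vertex, so none senses or reaches the target. This proves the claim.

Since $T$ reaches the target in every $E_j$, every $t_j$ is finite. Choose $j$
with $t_j$ largest. By the claim, the run on $E_j$ changes a square in each of
the $k$ zones before it reaches the target. Hence $\#_{ec}\geq k\geq N/K$.
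\end{proof}

\subsection{Upper bounds for a lone robot}

The next algorithm is Tr\'emaux's depth-first search, run on a sparse set of
squares. Sparse labels placed in advance are used for a related purpose in
\cite{CF+08}.

\result{C}{For every integer $k\geq 1$ there is a lone FSR with $r=4k+1$ that,
for all $N$ and $b$, searches $\cE(N,b)$ with at most $\max(1,N/(k+1))$
changes.}

\begin{proof}
Here distance means the length of a shortest path through freespaces. The robot
marks certain squares as {\em posts}, beginning with its starting square as the
root. On creating a post, it tours all freespaces within distance $2k$ and
returns.

At a post $u$, the robot looks for a freespace $v$ at distance exactly $2k+1$
from $u$ and more than $2k$ from every post. If there is one, it walks there
and makes $v$ a post, using a square-type that records the vector from $v$ to
its parent $u$. Otherwise it walks to the parent of $u$, or halts if $u$ is the
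root. Each decision depends only on squares within Manhattan distance $4k+1$,
and each walk has length bounded in terms of $k$. So this is an FSR.

The search ends at the root, and no post then has an eligible $v$. If some
freespace were more than $2k$ from all posts, then by connectivity one would be
at distance exactly $2k+1$ from its nearest post, and it would be eligible. So
the tours cover every freespace. The balls of radius $k$ around the posts are
disjoint, and if there are at least two posts, each ball has at least $k+1$
squares. Each post costs one change, which gives the bound.
\end{proof}

With a bounded number of islands, only a bounded number of junctions matter.
The robot cannot recognize them, but it can separate them by their coordinates
modulo a small prime and try out ways of turning at each. Cycling through small
primes is a standard way of saving memory (see, e.g., \cite{FP13}), and the
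families $\Phi_p$ below are of the kind studied in \cite{KS73}.

\result{D}{For all $b\geq 1$ and $N\geq 2$ there is a lone FSR with $r=2$ and
$2^{O(b)}\log^2 N$ states that searches $\cE(N,b)$ with one change.}

\begin{proof}
By Chebyshev's estimates there is $P=O(b^2\log(bN))$ such that the product of
the primes up to $P$ exceeds $((2b^2+1)N)^{2b^2}$. For each prime $p\leq P$,
consider functions from $\mathbb{Z}_p$ to the six cyclic orders of the compass
directions. Fix a family $\Phi_p$ of such functions in which every assignment
of orders to at most $2b$ residues is extended by some member. There are at
most $(6p)^{2b}$ nonempty assignments, and a random function extends a given
one with probability at least $36^{-b}$. By the union bound, we can take
$|\Phi_p|=O(b\,36^b\log p)$.

The robot marks its starting square, which we take as the origin. An
{\em experiment} consists of an integer $\lambda\in\{0,\ldots,2b^2\}$, a prime
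$p\leq P$, a function $\varphi\in\Phi_p$, and a first direction. The robot
leaves the origin in that direction, provided the skeleton $G$ has such an
edge. It then follows the turning rule in which the edges at $(x,y)$ are
ordered by $\varphi((x+\lambda y)\bmod p)$. This brings it back to the mark,
where it begins the next experiment. It stores only the experiment, the current
residue, and its last direction. The number of states is therefore
\[ 2^{O(b)}\sum_{p\leq P}p\log p\;\leq\;2^{O(b)}P^2\;\leq\;2^{O(b)}\log^2N. \]

It remains to show that some experiment reaches the target, which we may assume
is not the origin. Repeatedly delete leaves of $G$ other than the origin and
the target, and call the result $G'$. By Lemma \ref{LemSkel} and Euler's
formula, $\sum_v(\deg_{G'}v-2)\leq2b-2$. Since $G'$ has at most two leaves, the
set $J$ of its vertices of degree at least three has at most $2b$ elements.

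There are fewer than $2b^2$ pairs in $J$, and each pair has equal values of
$x+\lambda y$ for at most one $\lambda$. Choose $\lambda$ so that the values on
$J$ are distinct. Their differences have absolute value at most $(2b^2+1)N$. By
the choice of $P$, some prime $p\leq P$ divides none of them.

Let $\pi$ be a simple path in $G$ from the origin to the target; it lies in
$G'$. Choose $\varphi\in\Phi_p$ so that, at each interior vertex of $\pi$ in
$J$, the forward edge of $\pi$ immediately follows the backward edge. Start
along the first edge of $\pi$. At vertices in $J$, the robot continues along
$\pi$. At any other interior vertex, each edge not on $\pi$ is the only
entrance to a deleted tree. The robot comes back out of any such tree that it
enters, because it must eventually return to the origin. It thus works through
the cyclic order and takes the forward edge before the backward one. Hence it
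reaches the target.
\end{proof}

\result{E}{Fix $b\geq 1$ and $0<\epsilon<1$. For any budget
$1\leq\#_{ec}\leq N^{1-\epsilon}$, the least number of states of a lone FSR
with $r=2$ that searches $\cE(N,b)$ within that budget is $\Omega(\log N)$ and
$O(\log^2 N)$. The memory required is therefore $\Theta(\log\log N)$ bits.}

\begin{proof}
The upper bound is Result D. For the lower bound, the robot also searches
$\cE(N,1)$, so we apply Result B with $|T|=h=1$ and $K=2^{2c|Q|}$. Either
$N<K$ or $N^{1-\epsilon}\geq N/K$. In both cases $K\geq N^{\epsilon}$, and so
$|Q|\geq(\epsilon/2c)\log_2N$.
\end{proof}

\end{document}
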